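# Exact and Uniform Tensor-Eigenvalue Criteria for Polynomial Positivity and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended tensor-eigenvalue problem (ETEP) of Cui, Zhang, Jardón-Kojakhmetov and Cao tests the positivity of a nonhomogeneous polynomial by three spectral quantities. For positive definiteness the test is only sufficient, and it gives no lower bound on the polynomial. For polynomials vanishing at the origin, we replace it by a single interior eigenproblem whose smallest eigenvalue decides both definiteness and semidefiniteness. Our main result is that, for a positive definite polynomial, the two extreme eigenvalues of this problem also give a global power-law lower bound. All other constants depend only on the dimension and the degree, and no nondegeneracy is assumed. The bound follows from a Łojasiewicz inequality for symmetric tensors whose constant is controlled by the spectral gap. For polynomial systems along which the Euclidean norm does not increase, we obtain an exact test for global asymptotic stability and, for normalized coefficients, a convergence time polynomial in the inverse of one eigenvalue. The exponents are large. For even degrees at least six, we show that the exponent of the spectral condition number must grow exponentially with the dimension.

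## I. Introduction

The spectrum of a symmetric matrix answers two questions about its quadratic form. The sign of the smallest eigenvalue decides positivity, and its size measures positivity through the Rayleigh–Ritz inequality. In Lyapunov analysis, the first fact gives stability, while the second gives convergence rates and disturbance margins. Both extend to homogeneous forms through tensor eigenvalues [2].

Lyapunov derivatives of polynomial systems, however, are rarely homogeneous. In this paper, we consider

$$
P(x)=\sum_{j=m}^{k}A_jx^j,\qquad x\in\mathbb R^n,\quad m\ge1,\quad k\ge2, \tag{1}
$$

where the $A_j$ are supersymmetric tensors and $A_m\ne0$. Cui et al. [1, Thm. 3] attach to $P$ an interior eigenvalue $\lambda_{\rm int}$ of its homogenization, and the minima $\alpha_\infty$ and $\beta_0$ of $A_kx^k$ and $A_mx^m$ on the unit sphere. They prove that $P\ge0$ exactly when all three numbers are nonnegative, and that $P$ is positive definite if all three are positive. The second test already misses $x_1^2+x_2^4$, and neither test says how small $P$ can be.

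Existing results treat sign and size separately. Nonnegativity can be certified through critical points [3], [4], and homogenization or stereographic transformations handle the behavior at infinity [5], [6]. Size is the subject of Łojasiewicz inequalities. Gwoździewicz [7] proved that a positive definite $P$ satisfies $P(x)\ge c\|x\|^{(k-1)^n+1}$ near the origin, and Kollár [8] gave related estimates, also near infinity. Their constants and neighborhoods depend on $P$ in an unspecified way.

Degree and dimension alone cannot control such a constant [9, Rem. 4]. It has been bounded through the bit size for integer data [9], [10], and through the distance to singular systems under a constraint qualification [11]. The first kind of bound does not cover real coefficients. The qualification fails for the constraint $P\le0$ at every zero of a nonnegative $P$, since the gradient vanishes there. To our knowledge, it was not known that the real critical values control the constant for arbitrary, possibly degenerate, polynomials.

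**Contributions.** First, in Section III, we prove a Łojasiewicz inequality that is uniform over all real forms of given dimension and degree. Its constant involves only the norm of the form and its smallest positive Z-eigenvalue.

Second, in Section IV, we homogenize $P$ to degree $k+1$ and take the extreme interior eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. We show that $P$ is positive definite if and only if $\lambda_{\min}>0$, and that in this case

$$
\frac{P(x)}{(1+\|x\|^2)^{(k+1)/2}}\ \ge\ \lambda_{\max}\left(\frac12\min\Big\{\frac{\lambda_{\min}}{\lambda_{\max}},\ \frac{\|x\|}{1+\|x\|^2}\Big\}\right)^{a}
$$

for all $x$, with $a$ depending only on $n$ and $k$. The equivalence is elementary, and the uniform inequality is the main contribution.

Finally, in Sections V–VI, we derive convergence times for systems with nonincreasing Euclidean norm, and show that the exponent of $\lambda_{\min}/\lambda_{\max}$ must be exponential in $n$ for even $k\ge6$. We do not determine its optimal order.

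*Notation:* Vector norms and distances are Euclidean, and the distance to the empty set is $+\infty$. The unit sphere of $\mathbb R^N$ is $\mathbb S$. For a form $F$, we write $\|F\|=\max_{\mathbb S}|F|$, and its sublevel sets are taken in $\mathbb S$. Homology has coefficients in $\mathbb Z/2$.

## II. Preliminaries

Let $F(z)=Tz^d$, where $T$ is a real supersymmetric tensor of order $d\ge2$ and dimension $N\ge2$. A *Z-eigenpair* [2] is a real solution of

$$
Tz^{d-1}=\lambda z,\qquad \|z\|=1.
$$

Equivalently, $z$ is a critical point of $F|_{\mathbb S}$ and $\lambda=F(z)$. The Z-eigenvalues form a semialgebraic set, which has measure zero by Sard's theorem and is therefore finite.

We use three classical results.

**Lemma 1** (Borel–Haefliger [12]; see [13, Prop. 11.3.1]). *In any semialgebraic triangulation of a compact real algebraic set of dimension $q$, the sum of all $q$-simplices is a cycle modulo 2.*

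**Lemma 2** ([14, Thm. 3.1]). *If $F$ has no Z-eigenvalue in $[\delta,\varepsilon]$, then $\{F\le\delta\}$ is a deformation retract of $\{F\le\varepsilon\}$.*

**Lemma 3** (Quantifier elimination [15, Thm. 14.16]). *Let $\Sigma\subset\mathbb R^2$ be defined by a formula with $\ell_1$ existential variables followed by $\ell_2$ universal variables. Suppose that its atoms are sign conditions on integer polynomials of degree and coefficient bit size at most $e\ge2$. Then $\Sigma$ has a quantifier-free description by integer polynomials of degree and coefficient bit size at most $e^{O(\ell_1\ell_2)}$.*

## III. Spectral-Gap Inequality for Symmetric Tensors

In this section, we show that a form cannot be positive and very small far from its nonpositive set unless it has a small positive Z-eigenvalue.

### A. A topological obstruction

**Lemma 4.** *Let $G$ be a form, possibly zero, and let $K=\{G\le0\}$. Let $B$ be the intersection of $\mathbb S$ with an open ball. Suppose that $G\ge0$ on $B$ and that $G$ has a zero in $B$. Then $K$ has an open neighborhood $U\subset\mathbb S$ such that $h(K)\cap B\neq\emptyset$ for every continuous $h:K\to U$ that is homotopic in $U$ to the inclusion.*

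*Proof.* The set $K\cap B=\{G=0\}\cap B$ is nonempty and semialgebraic. Let $q$ be its dimension, and let $Y$ be its Zariski closure in $\mathbb R^N$. Then $\dim Y=q$ [13, Prop. 2.8.2], and $Y\subset\mathbb S\cap\{G=0\}\subset K$. In particular, $Y$ is compact.

Triangulate $K$ semialgebraically so that $Y$ and $K\cap B$ are unions of open simplices [13, Thm. 9.2.1]. Choose an open $q$-simplex $\sigma\subset K\cap B$ and a point $\xi\in\sigma$. An open simplex having $\sigma$ as a proper face would meet the open set $B$. It would then lie in $K\cap B$, contradicting $\dim(K\cap B)=q$. Hence $\sigma$ is open in $K$, and it generates

$$
H_q(K,K\setminus\{\xi\})\cong\mathbb Z/2 .
$$

By Lemma 1, the $q$-simplices of $Y$ define a class $[Y]\in H_q(K)$. Since $\sigma$ is one of them, $[Y]$ maps to this generator. Thus $[Y]$ is not in the image of $H_q(K\setminus\{\xi\})$. A self-map of $K$ homotopic to the identity fixes $[Y]$, so it must take the value $\xi$.

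The set $K$ is compact and locally contractible. Therefore there is a retraction $\pi:U_0\to K$ from an open neighborhood $U_0\subset\mathbb S$ [16, Thm. A.7]. Put

$$
U=\{w\in U_0:\ w\in B\ \text{ or }\ \pi(w)\ne\xi\}.
$$

This set is open and contains $K$. For $h$ as in the statement, $\pi\circ h$ is homotopic to the identity, so $\pi(h(w))=\xi$ for some $w\in K$. Since $h(w)\in U$, this forces $h(w)\in B$. ∎

### B. Uniform positivity

**Definition 1** (Admissible pair). Let $0<u\le1$. A form $F$ of degree $d$ and a point $z\in\mathbb S$ are *$u$-admissible* if

1. $\|F\|\le1$;
2. $F$ has no Z-eigenvalue in $(0,u)$;
3. $F(w)>0$ for all $w\in\mathbb S$ with $\|w-z\|<u$.

**Proposition 1.** *For fixed $N$, $d$ and $u$, the values $F(z)$ of all $u$-admissible pairs have a positive lower bound.*

*Proof.* Suppose that $(F_j,z_j)$ are $u$-admissible and $F_j(z_j)\to0$. After passing to a subsequence, $F_j\to G$ uniformly on $\mathbb S$ and $z_j\to z_*$. Let $B=\{w\in\mathbb S:\|w-z_*\|<u/2\}$. For large $j$, the form $F_j$ is positive on $\overline B$. Hence $G\ge0$ on $B$, and $G(z_*)=0$.

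Take $K$ and $U$ from Lemma 4. Since $G>0$ on the compact set $\mathbb S\setminus U$, there is $\varepsilon\in(0,u)$ with $\{G\le2\varepsilon\}\subset U$. Fix $j$ such that $\|F_j-G\|\le\varepsilon$ and $F_j>0$ on $\overline B$. Then

$$
K\subset\{F_j\le\varepsilon\}\subset U.
$$

Choose $0<\delta<\min\{\varepsilon,\min_{\overline B}F_j\}$. By Lemma 2, the set $\{F_j\le\varepsilon\}$ deformation retracts onto $\{F_j\le\delta\}$, which is disjoint from $B$. Restricting this deformation to $K$ contradicts Lemma 4. ∎

### C. The quantitative inequality

We now pass from positivity to a power law. The elimination technique used for this step is classical; see [17] and, for effective versions, [9], [10].

**Theorem 1** (Spectral-gap inequality). *There is an absolute constant $C_0$ with the following property. Let $F$ be a form of degree $d\ge2$ in $N\ge2$ variables with at most $M$ monomials. Suppose that $F$ has no Z-eigenvalue in $(0,\gamma)$, where $\gamma>0$. Then every $z\in\mathbb S$ with $F(z)>0$ satisfies*

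$$
F(z)\ \ge\ \|F\|\left(\frac12\min\Big\{\frac{\gamma}{\|F\|},\ \operatorname{dist}\big(z,\{F\le0\}\big)\Big\}\right)^{a} \tag{2}
$$

*for every $a\ge d^{\,C_0N(N+M)}$.*

*Proof.* Rescale so that $\|F\|=1$, and let $u$ be the minimum in (2). The maximum of $F$ is a positive Z-eigenvalue, so $\gamma\le1$. Thus $0<u\le1$, and $(F,z)$ is $u$-admissible.

Let $\Sigma$ be the set of $(v,y)\in(0,1]\times\mathbb R$ such that $y=F'(z')$ for some $v$-admissible pair $(F',z')$ in which $F'$ uses only the monomials of $F$. In a formula for $\Sigma$, the coefficients of $F'$ and the point $z'$ give at most $M+N$ existential variables. The conditions of Definition 1 need one universal vector $w\in\mathbb R^N$. In particular, the second condition reads

$$
\big(\|w\|^2=1\ \wedge\ \nabla F'(w)=d\,F'(w)\,w\big)\ \Longrightarrow\ \big(F'(w)\le0\ \vee\ F'(w)\ge v\big).
$$

All atoms have degree at most $d+2$ and integer coefficients of modulus at most $d$. By Lemma 3, $\Sigma$ is described by integer polynomials of degree and bit size at most an integer $D=d^{O(N(N+M))}$. For each of them, the moduli of the coefficients sum to at most $(D+1)^22^D\le H:=2^{3D}$.

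Set $v=u/(2H)$ and $\mu=\inf\{y:(v,y)\in\Sigma\}$. The pair $(F,z)$ is also $v$-admissible, so Proposition 1 gives

$$
0<\mu\le F(z)\le1.
$$

The point $(v,\mu)$ lies on the boundary of $\Sigma$. Hence some nonzero polynomial $\Phi$ in the description vanishes there, since otherwise all signs would be locally constant. As $\mu>0$, we may divide $\Phi$ by a power of $y$ and assume that $\Phi(\cdot,0)\not\equiv0$.

The lowest term of $\Phi(\cdot,0)$ has a nonzero integer coefficient and degree $l\le D$. Therefore

$$
\tfrac12v^D\le v^l(1-Hv)\le|\Phi(v,0)|=|\Phi(v,0)-\Phi(v,\mu)|\le H\mu.
$$

It follows that

$$
F(z)\ge\mu\ge u^D(2H)^{-D-1}\ge(u/2)^{(D+1)(3D+1)}.
$$

The last exponent is $d^{O(N(N+M))}$, which proves (2). ∎

The theorem gives a Hölder analogue of the Davis–Kahan theorem [18]. Much sharper perturbation bounds are known for nearly orthogonally decomposable tensors [19]. The following one needs no such structure and allows singular sets of minimizers.

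**Corollary 1** (Perturbation of minimizers). *Let $d$ be even, and let $F$ have distinct Z-eigenvalues $\lambda_1<\dots<\lambda_s$ with $s\ge2$. Let $Z_1$ be its set of minimizers on $\mathbb S$, and put $\Delta=\lambda_s-\lambda_1$ and $g=(\lambda_2-\lambda_1)/\Delta$. Take $a$ from Theorem 1 with $M=\binom{N+d-1}{d}$. If $E$ is a form of degree $d$ with $2\|E\|<\Delta(g/2)^a$, then every minimizer $z$ of $F+E$ on $\mathbb S$ satisfies*

$$
\operatorname{dist}(z,Z_1)\le2\,(2\|E\|/\Delta)^{1/a}.
$$

*Proof.* Minimality gives $F(z)-\lambda_1\le2\|E\|$. Applying Theorem 1 to the form $F(w)-\lambda_1\|w\|^d$ yields

$$
\Delta\big(\tfrac12\min\{g,\operatorname{dist}(z,Z_1)\}\big)^a\le2\|E\|.
$$

By the assumption on $E$, the minimum is not $g$. ∎

**Remark 1** (Smoothness is not enough). Let $\phi$ be a smooth even function on the circle that vanishes on $[0,\pi/2]$, is nondecreasing on $[0,\pi]$, and has $\phi(\pi)=1$. For $0<\varepsilon\le1$, the functions $\phi(\theta)+\varepsilon(1-\cos\theta)$ are bounded in every $C^j$ norm and vanish only at $\theta=0$. Their only positive critical value is $1+2\varepsilon$, yet their value at $\pi/2$ is $\varepsilon$. For polynomials, Lemma 1 excludes such a limiting arc of zeros.

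## IV. Exact and Uniform Characterization of Positivity

### A. A single interior eigenproblem

Let $P$ be as in (1), where we allow $A_k=0$. The ETEP of [1] uses the form $\widetilde P(x,t)=\sum_jt^{k-j}A_jx^j$. We raise the degree by one and set

$$
\widehat P(x,t)=t\,\widetilde P(x,t).
$$

On the unit sphere of $\mathbb R^{n+1}$, this form vanishes at the poles $\pm e_t=(0,\pm1)$ and on the whole equator $t=0$.

**Definition 2** (Interior spectrum). The *interior eigenvalues* of $P$ are the Z-eigenvalues of $\widehat P$ that have an eigenvector with $0<t<1$. The smallest and largest are denoted by $\lambda_{\min}(P)$ and $\lambda_{\max}(P)$. When $\lambda_{\min}>0$, the *spectral condition number* is $\kappa=\lambda_{\max}/\lambda_{\min}$.

Under the chart $z=(x,1)/\sqrt{1+\|x\|^2}$, the interior eigenvalues are exactly the critical values on $\mathbb R^n\setminus\{0\}$ of the Rayleigh map

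$$
\mathcal R(x)=\widehat P(z)=\frac{P(x)}{(1+\|x\|^2)^{(k+1)/2}}. \tag{3}
$$

Since $P\not\equiv0$ and $|\widehat P(-z)|=|\widehat P(z)|$, the maximum of $|\widehat P|$ is attained at a point with $0<t<1$. Hence the interior spectrum is nonempty and finite, and its largest modulus is $\|\widehat P\|$.

### B. Spectral criterion

**Theorem 2** (Exact and uniform tensor-eigenvalue criterion). *There is an absolute constant $C$ such that every polynomial (1) with at most $M$ monomials has the following properties.*

1. *$P$ is positive semidefinite if and only if $\lambda_{\min}\ge0$.*
2. *$P$ is positive definite if and only if $\lambda_{\min}>0$.*
3. *If $\lambda_{\min}>0$, then for all $x\in\mathbb R^n$,*

$$
\lambda_{\max}\left(\frac12\min\Big\{\frac1\kappa,\ \frac{\|x\|}{1+\|x\|^2}\Big\}\right)^{a}\ \le\ \frac{P(x)}{(1+\|x\|^2)^{(k+1)/2}}\ \le\ \lambda_{\max}, \tag{4}
$$

*where $a=k^{CnM}$. In particular, taking $M=\binom{n+k}{k}$ gives an exponent that depends only on $n$ and $k$.*

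*Proof.* Interior eigenvalues are values of $\mathcal R$, so they are nonnegative when $P\ge0$. If $P$ takes a negative value, then $\widehat P$ has a negative minimum on the closed upper hemisphere. This minimum is attained neither at the pole nor on the equator, so it is an interior eigenvalue. This proves statement 1.

If $P$ is positive definite, each of its finitely many interior eigenvalues is positive. Conversely, let $\lambda_{\min}>0$. Then $P\ge0$, and a zero $x\ne0$ would minimize $\mathcal R$ and give the interior eigenvalue $0$. This proves statement 2.

For statement 3, we have $\|\widehat P\|=\lambda_{\max}$, which is the upper bound. Let $(\lambda,w)$ be a Z-eigenpair of $\widehat P$ with $\lambda>0$. Then $w$ is not a pole and is not on the equator. One of $\pm w$ is therefore an interior eigenvector, with an eigenvalue of modulus $\lambda$. Thus $\widehat P$ has no Z-eigenvalue in $(0,\lambda_{\min})$.

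Next, $\{\widehat P\le0\}\subset\{e_t\}\cup\{t\le0\}$. Let $r=\|x\|>0$ and $z=(x,1)/\sqrt{1+r^2}$. The distance from $z$ to $e_t$ is at least $r/\sqrt{1+r^2}$, and its distance to $\{t\le0\}$ is at least $1/\sqrt{1+r^2}$. Both numbers are at least $r/(1+r^2)$. Theorem 1, with $N=n+1$ and $d=k+1$, now gives the lower bound. The case $x=0$ is trivial.

Finally, a positive definite $P$ contains a pure power of each variable, so $M\ge n$. Hence $N(N+M)\le6nM$. Since $d\le k^2$, we may take $C=12C_0$. ∎

### C. Relation to the original ETEP quantities

The same argument sharpens [1, Thm. 3] without changing its eigenproblem. We normalize $\lambda_{\rm int}$ as the smallest Z-eigenvalue of $\widetilde P$ having an eigenvector with $0<t<1$, and set it to $+\infty$ if there is none.

**Corollary 2** (Elimination of $\beta_0$). *The polynomial (1) is positive definite if and only if $\lambda_{\rm int}>0$ and $\alpha_\infty\ge0$. If $\gamma=\min\{\lambda_{\rm int},\alpha_\infty\}>0$, then, with $a$ as in Theorem 2,*

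$$
\frac{P(x)}{(1+\|x\|^2)^{k/2}}\ge\|\widetilde P\|\left(\frac12\min\Big\{\frac{\gamma}{\|\widetilde P\|},\ \frac{\|x\|}{\sqrt{1+\|x\|^2}}\Big\}\right)^a\qquad\text{for all }x.
$$

*Proof.* If $P$ is positive definite, then $\widetilde P>0$ on $\mathbb S\cap\{0<t<1\}$. Finiteness of the spectrum gives $\lambda_{\rm int}>0$, and continuity gives $\alpha_\infty\ge0$.

Conversely, if $\alpha_\infty\ge0$, then $\widetilde P\ge0$ at the pole and on the equator. If also $P(x)\le0$ for some $x\ne0$, the minimum of $\widetilde P$ over the closed upper hemisphere is attained at some point with $0<t<1$. Hence $\lambda_{\rm int}\le0$.

If $\gamma>0$, then $k$ is even and $\{\widetilde P\le0\}=\{\pm e_t\}$. Every other eigenvector lies on the equator or, up to sign, has $0<t<1$. Its eigenvalue is thus at least $\gamma$, and Theorem 1 applies. ∎

**Remark 2** (Scope). For one fixed polynomial, the exponents in [7], [8] are much smaller than $a$. The gain in (4) is that it holds on all of $\mathbb R^n$, with a constant that depends on the real coefficients only through two eigenvalues. We have not evaluated $C$, and we do not claim that these eigenvalues are easier to compute than those in [1].

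## V. Stability of Polynomial Vector Fields

Consider $\dot x=f(x)$, where $f$ is polynomial of degree at most $k-1$ and $f(0)=0$. We denote time by $\tau$. As in [1], let

$$
V(x)=\tfrac12\|x\|^2,\qquad S(x)=-x^\top f(x).
$$

We assume $S\not\equiv0$, since otherwise the norm is conserved.

### A. The definite case

If $\lambda_{\min}(S)>0$, the origin is globally asymptotically stable by Theorem 2. The spectrum also gives a convergence time and a disturbance margin.

**Corollary 3** (Spectral stability margin). *Let $\lambda_{\min}(S)>0$ and $0<\rho<1$. With $a$ from Theorem 2 applied to $S$, put*

$$
s=\lambda_{\max}(S)\big(\tfrac12\min\{1/\kappa(S),\ \rho/2\}\big)^a .
$$

*Let $w$ be continuous with $\|w(\tau)\|\le s\rho/2$. Then every solution of $\dot x=f(x)+w(\tau)$ with $\|x(0)\|\le1/\rho$ satisfies $\|x(\tau)\|\le\rho$ for all $\tau\ge1/(s\rho^2)$.*

*Proof.* On the annulus $\rho\le\|x\|\le1/\rho$, we have $\|x\|/(1+\|x\|^2)\ge\rho/2$. Hence (4) gives $S\ge s$, and so $\dot V\le-s/2$ there. The balls of radii $\rho$ and $1/\rho$ are therefore forward invariant. The time bound follows from $V(x(0))\le1/(2\rho^2)$. ∎

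### B. The semidefinite case

When $S$ is only semidefinite, the test of [1] gives Lyapunov stability and leaves attractivity open. It is known that finitely many Lie derivatives $L_f^jS$ decide LaSalle's condition for polynomial systems; see, e.g., [20]. Theorem 2 turns this condition into a uniform time bound.

**Theorem 3** (Exact test and convergence time). *There are integers $J$ and $b$, depending only on $n$ and $k$, with the following property. Suppose that $\lambda_{\min}(S)\ge0$, and let*

$$
\Psi=\sum_{j=0}^{J}(L_f^jS)^2,
$$

*with its interior spectrum formed for the degree bound $2k+2J(k-2)$. Then:*

1. *The origin is globally asymptotically stable if and only if $\lambda_{\min}(\Psi)>0$.*
2. *Suppose that $\lambda_{\min}(\Psi)>0$ and that the coefficients of $f$ have modulus at most one. Let $0<\rho<1$ and $\eta=\frac12\min\{\rho,\lambda_{\min}(\Psi)\}$. If $\|x(0)\|\le1/\rho$, then $\|x(\tau)\|\le\rho$ for all $\tau\ge\eta^{-b}$.*

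*Proof.* Regard the $L_f^jS$ as polynomials in $x$ and in the coefficients of $f$. By Hilbert's basis theorem, those with $j\le J$ generate the ideal of all of them, for some $J=J(n,k)$. Thus $\Psi(x_0)=0$ exactly when $L_f^jS(x_0)=0$ for every $j$.

Since $S\ge0$, the norm does not increase, so solutions exist for all $\tau\ge0$ and the origin is Lyapunov stable. Along a solution, $g(\tau)=S(x(\tau))$ is analytic and nonnegative, with $g^{(j)}(\tau)=L_f^jS(x(\tau))$.

If $\lambda_{\min}(\Psi)\le0$, then by Theorem 2 the nonnegative polynomial $\Psi$ has a zero $x_0\ne0$. The solution from $x_0$ has $g\equiv0$ and hence constant norm. This proves necessity in statement 1.

We next prove statement 2. Below, $b_1,b_2,b_3$ are positive integers depending only on $n$ and $k$. Since $\eta\le1/2$, any positive constant depending only on $n$ and $k$ can be absorbed into a power of $\eta$.

The coefficients of $\Psi$, and hence $\lambda_{\max}(\Psi)$, are bounded by such a constant. Also $\lambda_{\max}(\Psi)\ge\lambda_{\min}(\Psi)\ge\eta$. For a solution starting in $\rho\le\|x\|\le1/\rho$, inequality (4) for $\Psi$ therefore gives

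$$
\max_{0\le j\le J}|g^{(j)}(0)|\ge\eta^{b_1}.
$$

Since $\|x(\tau)\|\le1/\eta$, we also have $|g^{(J+1)}(\tau)|\le\eta^{-b_2}$ for all $\tau\ge0$.

By equivalence of norms and rescaling, there is $c_J\in(0,1]$ such that

$$
\int_0^h|q(\tau)|\,d\tau\ge c_Jh^{J+1}\max_{0\le j\le J}|q^{(j)}(0)|
$$

for all polynomials $q$ of degree at most $J$ and all $0<h\le1$. Applying this to the Taylor polynomial of $g$ yields

$$
V(x(0))-V(x(h))=\int_0^h|g(\tau)|\,d\tau\ge c_Jh^{J+1}\eta^{b_1}-h^{J+2}\eta^{-b_2}.
$$

For $h=\frac12c_J\eta^{b_1+b_2}$, the right side is at least $\eta^{b_3}$. Hence $V$ drops by at least $\eta^{b_3}$ on every unit time interval that begins in the annulus. Since $V(x(0))\le\eta^{-2}$, statement 2 holds with $b=b_3+3$.

Finally, multiplying $f$ by a positive constant changes neither its stability nor the zero set of $\Psi$. After such a normalization, statement 2 for arbitrarily small $\rho$ proves sufficiency in statement 1. ∎

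## VI. Illustrative Examples

### A. Example 1: Degenerate boundary forms

Consider

$$
\dot x_1=-x_1+x_2^2,\qquad \dot x_2=-x_1x_2-x_2^3.
$$

Here $S=x_1^2+x_2^4$ and $\alpha_\infty=\beta_0=0$, so the test of [1] gives only Lyapunov stability.

The critical points of (3) solve $(1+\|x\|^2)\nabla S=5Sx$. The nonzero solutions are:

| $(x_1^2,\ x_2^2)$ | Interior eigenvalue |
|---|---|
| $(7/12,\ 1/2)$ | $\frac56(12/25)^{5/2}\approx0.133$ |
| $(2/3,\ 0)$ | $\frac23(3/5)^{5/2}\approx0.186$ |
| $(0,\ 4)$ | $16/5^{5/2}\approx0.286$ |

Thus $\lambda_{\min}>0$, which certifies global asymptotic stability.

If the term $-x_2^3$ is removed, then $S=x_1^2$ is only semidefinite. On the line $x_1=0$ we have $L_f^2S=2x_2^4$. Hence $\Psi$ is positive definite, and Theorem 3 still gives global asymptotic stability.

### B. Example 2: The exponent must be exponential in the dimension

Exponential powers of $\|x\|$ near the origin are forced by a standard chain of squares [8, Ex. 1]. We couple this chain to a hyperbola to show that the power of $\kappa$ must be exponential as well, even on a fixed annulus.

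**Proposition 2.** *Let $n\ge2$, $p\ge2$ and $k=2p+2$. Suppose that $c_0,a>0$ satisfy*

$$
P(x)\ge c_0\,\lambda_{\max}(P)\,\kappa(P)^{-a}\qquad\text{for }1\le\|x\|\le\sqrt n
$$

*for all positive definite polynomials (1) of degree $k$. Then $a\ge\frac23p^{n-1}$.*

*Proof.* Write $x=(y,v)\in\mathbb R\times\mathbb R^{n-1}$ and $r=\|x\|$. For $0<\varepsilon\le1$, define

$$
h=yv_1-\varepsilon,\qquad Q=\sum_{i=1}^{n-2}(v_{i+1}-v_i^p)^2+v_{n-1}^{2p},\qquad W=h^2+Q,\qquad P_\varepsilon=r^2W.
$$

Since $Q$ vanishes only at $v=0$, we have $W>0$. Hence $P_\varepsilon$ is positive definite of degree $k$. Below, $c$ and $c'$ are positive constants that depend only on $n$ and $p$ and may change between occurrences. The coefficients of $P_\varepsilon$ are bounded and $W\ge Q$, so $c\le\lambda_{\max}\le c'$. We claim that $\lambda_{\min}\ge c\,\varepsilon^3$.

A nonzero critical point of $\mathcal R$ satisfies

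$$
\nabla W=\frac{\beta W}{r^2}\,x,\qquad \beta=\frac{(k+1)r^2}{1+r^2}-2>-2. \tag{5}
$$

The derivation $\mathcal E=\sum_ip^{i-1}v_i\partial_{v_i}-y\partial_y$ has $\mathcal Eh=0$ and $\mathcal EQ\ge2pQ$. Evaluating $\mathcal EW$ and $\partial_yW$ by (5) gives

$$
0\le2pQ\le\frac{\beta W}{r^2}\Big(\sum_ip^{i-1}v_i^2-y^2\Big), \tag{6}
$$

$$
2hv_1=\frac{\beta W}{r^2}\,y. \tag{7}
$$

*Case $\beta\le0$.* Here $r^2\le2/(k-1)<1$. By (6), $2pQ\le2W$, so $W\le2h^2$ and $h\ne0$. Multiplying (7) by $y$ gives

$$
2|h|\,|h+\varepsilon|\le2W\le4h^2,
$$

and hence $|h|\ge\varepsilon/3$.

If $r^2\le1/(k+1)$, then $\beta\le-1$, and (6) gives $|y|\ge\|v\|$. In particular $y\ne0$, and (7) yields $2|h||y|\ge h^2|y|/r^2$. Thus $r^2\ge|h|/2\ge\varepsilon/6$. In either event $r^2\ge c\varepsilon$, and so $\mathcal R\ge c\,r^2h^2\ge c\,\varepsilon^3$.

*Case $\beta>0$.* Here $r^2>2/(k-1)$, and (6) gives $\|v\|\ge cr$. The polynomial $Q$ is positive off the origin, and its leading form $\sum_iv_i^{2p}$ is positive definite. Hence $W\ge Q\ge c\,r^{2p}$.

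The polynomial $x^\top\nabla W-2pW$ has degree at most $2p-1$ and bounded coefficients. By (5),

$$
(\beta-2p)W\le c'r^{2p-1}.
$$

Since $\beta\to2p+1$ as $r\to\infty$, this bounds $r$ independently of $\varepsilon$. Therefore $\mathcal R\ge c$, and the claim follows.

We have shown that $\kappa(P_\varepsilon)\le c'\varepsilon^{-3}$. At the point $y=1$, $v_i=\varepsilon^{p^{i-1}}$, we have $1\le r^2\le n$ and $P_\varepsilon=r^2\varepsilon^{2p^{n-1}}$. The assumed inequality bounds this value below by a positive multiple of $\varepsilon^{3a}$. Letting $\varepsilon\to0$ gives $3a\ge2p^{n-1}$. ∎

## VII. Conclusion

For a polynomial vanishing at the origin, one interior tensor eigenproblem decides definiteness and semidefiniteness. In the definite case, its two extreme eigenvalues bound the polynomial from below on all of $\mathbb R^n$, uniformly in the coefficients. For polynomial systems with nonincreasing Euclidean norm, this yields an exact asymptotic stability test and, after normalization, spectral bounds on the convergence time. For each fixed even degree $k\ge6$, the best exponent of the condition number lies between $2^{\Omega(n)}$ and $2^{O(n^{k+1})}$. Whether $a=k^{O(n)}$ suffices in (4) remains open.

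## References

[1] S. Cui, G. Zhang, H. Jardón-Kojakhmetov, and M. Cao, "Tensor-algebraic framework for nonlinear control: Spectral stability analysis and controller design of polynomial systems," arXiv:2611.20679, 2026.

[2] L. Qi, "Eigenvalues of a real supersymmetric tensor," *J. Symbolic Comput.*, vol. 40, 2005.

[3] J. Nie, J. Demmel, and B. Sturmfels, "Minimizing polynomials via sum of squares over the gradient ideal," *Math. Program.*, vol. 106, 2006.

[4] M. Schweighofer, "Global optimization of polynomials using gradient tentacles and sums of squares," *SIAM J. Optim.*, vol. 17, 2006.

[5] L. Huang, J. Nie, and Y.-X. Yuan, "Homogenization for polynomial optimization with unbounded sets," arXiv:2112.15289.

[6] M. R. Bender, K. Kozhasov, E. Tsigaridas, and C. Zhu, "Certificates for nonnegativity of multivariate integer polynomials under perturbations," arXiv:2512.09808.

[7] J. Gwoździewicz, "The Łojasiewicz exponent of an analytic function at an isolated zero," *Comment. Math. Helv.*, vol. 74, 1999.

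[8] J. Kollár, "An effective Łojasiewicz inequality for real polynomials," *Period. Math. Hungar.*, vol. 38, 1999.

[9] S. Basu and A. Mohammad-Nezhad, "Improved effective Łojasiewicz inequality and applications," arXiv:2211.10034.

[10] P. Solernó, "Effective Łojasiewicz inequalities in semialgebraic geometry," *Appl. Algebra Engrg. Comm. Comput.*, vol. 2, 1991.

[11] L. Baldi, B. Mourrain, and A. Parusiński, "On Łojasiewicz inequalities and the effective Putinar's Positivstellensatz," arXiv:2212.09551.

[12] A. Borel and A. Haefliger, "La classe d'homologie fondamentale d'un espace analytique," *Bull. Soc. Math. France*, vol. 89, 1961.

[13] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[14] J. Milnor, *Morse Theory*. Princeton Univ. Press, 1963.

[15] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

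[16] A. Hatcher, *Algebraic Topology*. Cambridge Univ. Press, 2002.

[17] L. Hörmander, "On the division of distributions by polynomials," *Ark. Mat.*, vol. 3, 1958.

[18] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, 1970.

[19] A. Auddy and M. Yuan, "Perturbation bounds for (nearly) orthogonally decomposable tensors," arXiv:2007.09024.

[20] D. Gerbet and K. Röbenack, "Application of LaSalle's invariance principle on polynomial differential equations using quantifier elimination," *IEEE Trans. Autom. Control*, vol. 67, no. 7, pp. 3590–3597, 2022.
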